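# A Short Convergence Proof for Distributed SGD With Compressed and Skipped Communication

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** CompSkipDSGD, due to Phuong, Phong, and Fukushima, is a distributed stochastic gradient method in which the workers and the server exchange only signs and may skip rounds. We give a short, self-contained proof of its $O(1/\sqrt T)$ convergence theorem for smooth non-convex losses with bounded gradients and bounded variance. One pathwise inequality, borrowed in spirit from queueing theory, replaces the coupled error recursions of the original proof. The argument covers every error-learning rate $c>0$ and every momentum $\mu\in[0,1)$. As in the original proof, we fix the aggregation weight and tune the error decay $\gamma$ to the horizon $T$, although our $1-\gamma$ has order $1/\sqrt T$ instead of $1/T$. We assume that the transmission probabilities of the server and of the average worker are bounded below. The original statement specifies neither $\gamma$ nor the skips, and we show that it needs a condition on each.

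**INDEX TERMS** Convergence analysis, distributed stochastic gradient descent, error feedback, sign compression, skipped communication.

## I. INTRODUCTION

Distributed stochastic gradient descent (DSGD) lets many workers train one model through a parameter server. Its messages are as large as the model, so they are often compressed. Error feedback [2] compensates for compression by storing what was not sent and adding it to the next message.

Convergence with error feedback was proved for one worker in [3], [4], and for compression in both directions in [5], [6], with a correction to [5] in [7]. These analyses require a compressor $\mathcal C$ whose error is either uniformly bounded or contractive, the latter meaning
$$\mathbf E\|p-\mathcal C(p)\|^2\le(1-\delta)\|p\|^2\quad\text{for all }p. \tag{1}$$
Errors that decay over time are studied in [8], [9]. Clipping, which is not contractive, is treated in [10] through a different feedback mechanism.

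CompSkipDSGD [1] combines decaying errors, momentum, signs of a fixed magnitude $c$, and skips by any participant. Theorem 1 of [1] asserts that some learning rates give
$$\min_{0\le t<T}\mathbf E\|\nabla f(x_t)\|^2=O(1/\sqrt T). \tag{2}$$
The only proof we know is the one in [1]. It solves a recursion for the workers' errors and feeds the result into a second recursion for the server's error. Both rely on (1), which a sign of fixed magnitude does not satisfy (see Section III-C).

### A. OUR CONTRIBUTION

We prove (2) directly from the update rules.

- The proof consists of one descent estimate and one pathwise bound on the total error. It also uses a classical maximal inequality, whose short proof is included.
- It applies to every $c>0$ and $\mu\in[0,1)$ under the smoothness, variance, and gradient assumptions of [1], with the aggregation weight used there. Independence between workers is not needed.
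- It makes explicit two points left open in the statement in [1]. We bound the transmission probabilities from below (Assumption 5), and we choose $1-\gamma$ of order $1/\sqrt T$. Section III shows that (2) can fail with unrestricted skips, and also with any fixed $\gamma\in(0,1)$.

**TABLE 1.** Analyses of error feedback in both directions.

| Paper | Uses (1) | Skips treated in the proof | Momentum in the proof | Error estimate |
|---|---|---|---|---|
| [5], [7] | yes | none | yes, in [5] | two coupled recursions |
| [1] | yes | workers | no | two coupled recursions |
| This paper | no | workers and server | yes | one pathwise inequality |

The idea is to aim for a weaker error bound than [1] does. In each round, the decay discards a fraction $1-\gamma$ of the stored error. For descent, it suffices that the discarded part be smaller than the gradient by a fixed factor, on average and up to noise. This holds because each coordinate behaves like two queues in series. While a queue stays positive, every sign it sends is $+1$, so its recursion is linear and can be summed.

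Several ingredients are borrowed. The error-corrected iterate comes from [3], [4], and its two-sided form from [5], [6]. Absorbing momentum into an auxiliary iterate is standard, and a corrected iterate that retains a decay term appears in [9]. A decay rate proportional to the learning rate is used in [8] for quadratic losses. Tracing a queue back to the start of its busy period is the classical device of Lindley [11] and Loynes [12]. What we add is the relative error bound of Lemma 2 and its use in place of (1).

## II. CompSkipDSGD AND A SHORT ANALYSIS

Algorithm 1 restates the method with $c_t=\tilde c_t=c$, as in Theorem 1 of [1]. The aggregation weight is $c'_t=c|S_t|/M$, as in Lemma 1 of [1], where $S_t$ is the set of workers that do not skip.

> **Algorithm 1** CompSkipDSGD [1], written with masks
>
> **Initialize:** $x_0\in\mathbb R^d$ and $m_{-1,i}=e_{0,i}=\tilde e_0=0$.
>
> **For** $t=0,\dots,T-1$, each worker $1\le i\le M$ runs lines 1–3, and the server runs lines 4–5:
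>
> 1. $g_{t,i}=\nabla\ell(x_t,\xi_{t,i})$ and $m_{t,i}=\mu m_{t-1,i}+g_{t,i}$
> 2. $p_{t,i}=\mu m_{t,i}+g_{t,i}+\gamma e_{t,i}$
> 3. $\Delta_{t,i}=B_{t,i}\odot\mathsf{sign}(p_{t,i})$ and $e_{t+1,i}=p_{t,i}-c\Delta_{t,i}$
> 4. $\tilde p_t=\gamma\tilde e_t+\frac cM\sum_{i=1}^M\Delta_{t,i}$
> 5. $\tilde\Delta_t=\tilde B_t\odot\mathsf{sign}(\tilde p_t)$ and $\tilde e_{t+1}=\tilde p_t-c\tilde\Delta_t$
> 6. All workers set $x_{t+1}=x_t-\eta_t\tilde\Delta_t$.

Here $\odot$ is the coordinatewise product. The masks $B_{t,i},\tilde B_t\in\{0,1\}^d$ record what is transmitted. A participant that skips has mask $0$. Otherwise each entry is $1$ with probability $\beta_{t,i}$ for worker $i$, and $\tilde\beta_t$ for the server.

Let $f(x)=\mathbf E_\xi[\ell(x,\xi)]$, and let $\mathbf E_t$ denote expectation conditional on everything before iteration $t$. The first three assumptions are those of [1].

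**Assumption 1:** $f^\star=\inf f$ is finite, and $\nabla f$ is $L$-Lipschitz with $L>0$. Hence $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$.

**Assumption 2:** $\mathbf E_t[g_{t,i}]=\nabla f(x_t)$ and $\mathbf E_t\|g_{t,i}-\nabla f(x_t)\|^2\le\sigma^2$.

**Assumption 3:** $\|\nabla f(x_t)\|\le\omega$ for some $\omega>0$.

Assumption 4 of [1], independence of the workers' noise, will not be used. Our condition on communication is the following.

**Assumption 5:** For some $q\in(0,1]$, in every iteration and every coordinate,
$$\mathbf E_t[\tilde B_t]\ge q\qquad\text{and}\qquad\frac1M\sum_{i=1}^M\mathbf E_t[B_{t,i}]\ge q.$$

The coin tosses in the experiments of [1] satisfy this, with $q=0.21$ in the default setting. More generally, suppose that $\beta_{t,i},\tilde\beta_t\ge\beta>0$ and that the server transmits with conditional probability at least $\lambda>0$. Then $q=\beta\min\{\lambda,1/M\}$ works for *every* pattern of worker skips with $S_t\neq\emptyset$, even one chosen after seeing the current gradients. Remark 1 in the appendix extends the proof to deterministic server schedules.

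We use the constants
$$\theta=\min\Big\{1,\frac{c(1-\mu)}{2\omega}\Big\},\qquad \kappa=\theta q,\qquad \alpha=\frac{\sqrt\kappa}{2L},\qquad D=\frac{\sigma+\omega}{1-\mu}+c\sqrt d,$$
none of which depends on $T$ or $\gamma$. To handle momentum, put
$$\rho=\frac{\mu^2}{\gamma-\mu},\qquad K=1+\mu+\rho,\qquad a=\frac cK.$$
When $\mu=0$, these are simply $\rho=0$, $K=1$, and $a=c$.

**Theorem 1:** Let Assumptions 1–3 and 5 hold, with any $c>0$ and $\mu\in[0,1)$. For $0<\varepsilon\le(1-\mu)/2$, run Algorithm 1 with $\gamma=1-\varepsilon$ and $\eta_t=\alpha a\varepsilon$. Then
$$\frac1T\sum_{t=0}^{T-1}\mathbf E\|\nabla f(x_t)\|^2\le\frac{8L\,(f(x_0)-f^\star)}{\kappa^{3/2}\,\varepsilon T}+\frac{49D^2\varepsilon}{\kappa^2}.$$
In particular, the choice $\varepsilon=(1-\mu)/(2\sqrt T)$ gives (2).

*Proof:* Write $u_t=\nabla f(x_t)$ and $\bar g_t=\frac1M\sum_ig_{t,i}$. Define the scaled errors
$$v_{t,i}=\frac\varepsilon K\,(e_{t,i}+\rho m_{t-1,i}),\qquad v_t=\frac\varepsilon K\,\tilde e_t+\frac1M\sum_{i=1}^Mv_{t,i}. \tag{3}$$
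Since $\mu(\mu+\rho)=\gamma\rho$, lines 1–3 give
$$e_{t+1,i}+\rho m_{t,i}=\gamma(e_{t,i}+\rho m_{t-1,i})+Kg_{t,i}-c\Delta_{t,i}.$$
The workers' messages cancel when we average over $i$ and add the server's update. Thus
$$v_{t+1,i}=\gamma v_{t,i}+\varepsilon(g_{t,i}-a\Delta_{t,i}),\qquad v_{t+1}=\gamma v_t+\varepsilon(\bar g_t-a\tilde\Delta_t). \tag{4}$$

Let $\tilde x_t=x_t-\alpha v_t$ and $h=\alpha\varepsilon$. By (4) and line 6,
$$\tilde x_0=x_0,\qquad \tilde x_{t+1}=\tilde x_t-h(\bar g_t-v_t).$$
We have $Lh\le\varepsilon/2\le1/2$, and $\mathbf E_t\|\bar g_t-u_t\|^2\le\sigma^2$ by convexity. Assumptions 1 and 2 therefore give
$$\mathbf E_t f(\tilde x_{t+1})\le f(\tilde x_t)-h\langle\nabla f(\tilde x_t),u_t-v_t\rangle+\frac h4\|u_t-v_t\|^2+\frac{h\varepsilon\sigma^2}4. \tag{5}$$
Because $\|\nabla f(\tilde x_t)-u_t\|\le L\alpha\|v_t\|=\frac{\sqrt\kappa}2\|v_t\|$,
$$\begin{aligned}
\langle\nabla f(\tilde x_t),u_t-v_t\rangle
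&\ge\tfrac12\big(\|u_t\|^2-\|v_t\|^2+\|u_t-v_t\|^2\big)-\tfrac{\sqrt\kappa}2\|v_t\|\,\|u_t-v_t\|\\
&\ge\tfrac12\|u_t\|^2-\tfrac12\big(1+\tfrac\kappa2\big)\|v_t\|^2+\tfrac14\|u_t-v_t\|^2.
\end{aligned}$$
Insert this into (5), take expectations, and sum over $t$:
$$\sum_{t<T}\mathbf E\|u_t\|^2-\Big(1+\frac\kappa2\Big)\sum_{t<T}\mathbf E\|v_t\|^2\le\frac{2(f(x_0)-f^\star)}h+\frac{\varepsilon\sigma^2T}2.$$

Lemma 2 in the appendix states that
$$\sum_{t<T}\mathbf E\|v_t\|^2\le(1-\kappa)\sum_{t<T}\mathbf E\|u_t\|^2+\frac{16D^2\varepsilon T}\kappa. \tag{6}$$
Since $(1+\frac\kappa2)(1-\kappa)\le1-\frac\kappa2$ and $\kappa\le1$, it follows that
$$\frac\kappa2\sum_{t<T}\mathbf E\|u_t\|^2\le\frac{2(f(x_0)-f^\star)}h+\varepsilon T\Big(\frac{\sigma^2}2+\frac{24D^2}\kappa\Big).$$
Divide by $\kappa T/2$ and use $\sigma\le D$. ∎

## III. THE ROLE OF THE HYPOTHESES

This section explains how Theorem 1 relates to the statement in [1]. It is not part of the proof.

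### A. THE EFFECT OF UNRESTRICTED SKIPS

Assumptions 1–4 of [1] allow the server to skip every round. Then $x_t=x_0$ for all $t$, and (2) fails unless $x_0$ is stationary. Some condition on communication is therefore unavoidable.

### B. THE EFFECT OF HYPER-PARAMETER γ

The proof in [1] chooses $\gamma$ as a function of $T$, and so does ours. The next example shows that a fixed decay, such as $\gamma=0.9$, cannot work in general. It combines the locking of leaky sigma-delta modulators [14] with the idea in [4] of trapping sign updates on a line.

**Proposition 1:** Fix $\gamma\in(0,1)$ and $c>0$, and put $\tau=\gamma(1-\gamma)c/6$. There is an instance with $\mu=0$ satisfying Assumptions 1–5 in which $\|\nabla f(x_t)\|^2\ge2\tau^2$ for all $t$ and all sequences $\{\eta_t\}$.

*Proof:* Take $M=1$, $d=2$, $x_0=0$, exact gradients, all masks equal to $(1,1)$, and
$$f(y,z)=\tau\big(3+\sin(y-z)+2\sin(y+z)\big).$$
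Both partial derivatives are at most $3\tau$ in absolute value.

We claim that both coordinates of $w_t=(-1)^tp_{t,1}$ lie in $(0,\gamma c+3\tau]$. This holds for $w_0=(3\tau,\tau)$. If it holds at time $t$, then in each coordinate
$$w_{t+1}=\gamma(c-w_t)+(-1)^{t+1}u_{t+1}\in[\,3\tau(1-\gamma),\ \gamma c+3\tau\,],$$
which proves the claim.

Hence $\Delta_{t,1}=(-1)^t(1,1)$. The server treats the two coordinates identically, so $x_t$ stays on the line $y=z$. On that line $\partial_yf-\partial_zf=2\tau$, and so $\|\nabla f\|^2\ge2\tau^2$. ∎

### C. COMPARISON WITH THE ORIGINAL PROOF

Two steps of [1] cannot be reused. First, inequality (11) there applies (1) to the randomly dropped sign. For a scalar $p\ne0$ and a mask $B$ of mean $\beta$, however,
$$\mathbf E\big(p-cB\,\mathsf{sign}(p)\big)^2=p^2+\beta c\,(c-2|p|),$$
which exceeds $p^2$ when $|p|<c/2$.

Second, Lemma 2 of [1] takes $\delta\le1-\gamma^2$ and produces an error constant $U\ge4/\delta^2$. With the suggested $\gamma=1-1/(T+1)$, this gives $U\ge(T+1)^2$. The term proportional to $U/T$ in the final estimate of [1] then does not vanish.

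Theorem 1 reaches the conclusion (2) without either step. We make no claim of that rate for the particular value $\gamma=1-1/(T+1)$. Nor do we prove the remark, made at the end of the proof in [1], that compression and skips affect only a term of order $1/T$: our leading constant depends on $q$ and $d$. Neither point is part of the theorem stated in [1].

## IV. CONCLUSION

Under Assumptions 1–3 and 5, and with $1-\gamma$ and the learning rate suitably chosen of order $1/\sqrt T$, CompSkipDSGD converges at rate $O(1/\sqrt T)$. The reason is that the decay discards less than the gradient supplies. A single look back over the busy periods of the server and the workers establishes this, and handles compression, skips, and momentum together.

## APPENDIX: HELPING LEMMAS

The first lemma is a classical variant of Doob's $L^2$ inequality (compare [13]).

**Lemma 1:** Let $\zeta_0,\dots,\zeta_{t-1}$ be real, square-integrable martingale differences. Then
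$$\mathbf E\max_{0\le j\le k\le t}\Big(\sum_{r=j}^{k-1}\zeta_r\Big)^2\le4\sum_{r<t}\mathbf E\zeta_r^2.$$

*Proof:* Let $R_k=\max_{0\le j\le k}\sum_{r=j}^{k-1}\zeta_r$. Then $R_0=0$ and $R_{k+1}=\max\{0,R_k+\zeta_k\}$, so $\mathbf ER_{k+1}^2\le\mathbf ER_k^2+\mathbf E\zeta_k^2$. The same holds for $R'_k$, defined from $-\zeta$. Every interval sum is a difference of two sums ending at $t-1$, so its absolute value is at most $R_t+R'_t$. ∎

**Lemma 2:** Under the hypotheses of Theorem 1, the vectors $v_t$ defined in (3) satisfy (6).

*Proof:* From $\gamma-\mu\ge(1-\mu)/2$ we get $1\le K\le2/(1-\mu)$, and hence $\theta\omega\le a\le c$. As $v_0=0$, fix $t\ge1$. For $0\le r<t$ put $\pi_r=\varepsilon\gamma^{t-1-r}$, so that $\sum_r\pi_r\le1$ and $\sum_r\pi_r^2\le\varepsilon$. In the first two steps we also fix a coordinate and omit it from the notation.

*Step 1: Look back.* Let $s\in\{0,\dots,t\}$ be the least index such that $\tilde p_r>0$ for all $s\le r<t$. For each worker, let $s_i\in\{0,\dots,s\}$ be the least index such that $p_{r,i}>0$ for all $s_i\le r<s$. On these possibly empty intervals, $\tilde\Delta_r=\tilde B_r$ and $\Delta_{r,i}=B_{r,i}$ respectively.

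Either $s=0$ or $\tilde p_{s-1}\le0$, and in both cases $\tilde e_s\le c$. Likewise $e_{s_i,i}\le c$. By (3) and $\rho\le K$,
$$v_s\le a\varepsilon+\frac1M\sum_iv_{s,i},\qquad v_{s_i,i}\le a\varepsilon+\varepsilon|m_{s_i-1,i}|.$$
Unroll (4) for $v$ from $t$ back to $s$, and then for each worker from $s$ back to $s_i$. This gives
$$v_t\le2a\varepsilon+\frac1M\sum_{i=1}^M\Big[\max_{r<t}\pi_r|m_{r,i}|+\sum_{r=s_i}^{t-1}\pi_rg_{r,i}-a\sum_{r=s_i}^{s-1}\pi_rB_{r,i}-a\sum_{r=s}^{t-1}\pi_r\tilde B_r\Big]. \tag{7}$$

*Step 2: Pass to conditional means.* For a sequence $y$, define
$$Z(y)=\max_{0\le j\le k\le t}\Big|\sum_{r=j}^{k-1}\pi_r(y_r-\mathbf E_ry_r)\Big|.$$
The maximum runs over all intervals, so it covers the random intervals in (7). Replace $g_{r,i}$, $B_{r,i}$, $\tilde B_r$ in (7) by their conditional means $u_r$, $b_{r,i}$, $\tilde b_r$. We obtain
$$v_t\le N_t+\frac1M\sum_{i=1}^M\sum_{r=s_i}^{s-1}\pi_r(u_r-ab_{r,i})+\sum_{r=s}^{t-1}\pi_r(u_r-a\tilde b_r),$$
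where
$$N_t=2a\varepsilon+aZ(\tilde B)+\frac1M\sum_{i=1}^M\Big[\max_{r<t}\pi_r|m_{r,i}|+Z(g_{\cdot,i})+aZ(B_{\cdot,i})\Big].$$

Since $a\ge\theta|u_r|$, every $b\in[0,1]$ satisfies $u_r-ab\le(1-\theta b)|u_r|$. This upper bound is nonnegative, so after applying it we may extend each worker's sum down to $r=0$. By Assumption 5, both $1-\theta\tilde b_r$ and the average over $i$ of $1-\theta b_{r,i}$ are at most $1-\kappa$. The same argument with negative runs bounds $-v_t$, with the same $N_t$. Therefore
$$|v_t|\le(1-\kappa)\sum_{r<t}\pi_r|u_r|+N_t. \tag{8}$$

*Step 3: Square and sum.* Collect the coordinates of $N_t$ into a vector, and measure random vectors in the norm $(\mathbf E\|\cdot\|^2)^{1/2}$.

- By Lemma 1, $Z(g_{\cdot,i})$ has norm at most $2\sigma\sqrt\varepsilon$.
- A mask entry has conditional variance at most $1/4$. By Lemma 1, $Z(B_{\cdot,i})$ and $Z(\tilde B)$ have norm at most $\sqrt{d\varepsilon}$.
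- Each $m_{r,i}=\sum_{k\le r}\mu^{r-k}g_{k,i}$ has norm at most $(\sigma+\omega)/(1-\mu)$. A maximum of squares is at most their sum, so the momentum term has norm at most $\sqrt\varepsilon\,(\sigma+\omega)/(1-\mu)$.

The constant term has norm at most $2c\sqrt{d\varepsilon}$, so the triangle inequality gives $\mathbf E\|N_t\|^2\le16D^2\varepsilon$.

Finally, apply the Cauchy–Schwarz inequality to (8) with the weights $(1-\kappa)\pi_r$ and $\kappa$, whose total is at most $1$. Summing over coordinates and taking expectations yields
$$\mathbf E\|v_t\|^2\le(1-\kappa)\sum_{r<t}\varepsilon\gamma^{t-1-r}\,\mathbf E\|u_r\|^2+\frac{16D^2\varepsilon}\kappa.$$
Sum over $t<T$ and use $\sum_{t>r}\varepsilon\gamma^{t-1-r}\le1$ to get (6). ∎

**Remark 1 (deterministic schedules):** Assumption 5 is needed only on average over time. Let $b_r$ stand for either $\tilde b_r$ or $\frac1M\sum_ib_{r,i}$, and suppose instead that $\sum_{r\in I}(q-b_r)\le H$ for every interval $I$. Then Theorem 1 holds with $(1+H\sqrt d)D$ in place of $D$.

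To see this, note that (8) gains two terms of the form $\theta\sum_{r\in I}y_r(q-b_r)$, where $y_r=\pi_r|u_r|$. Slicing $y$ into level sets writes it on $I$ as a nonnegative combination of indicators of intervals. The total weight is the first value of $y$ plus its upward increments. The $\pi_r$ increase to $\varepsilon$, and $|u_r-u_{r-1}|\le L\eta_{r-1}\sqrt d\le c\varepsilon\sqrt d$. The weight is therefore at most $\varepsilon(\omega+c\sqrt d)\le D\varepsilon$, and it suffices to add $2HD\varepsilon$ to each coordinate of $N_t$.
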